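# Many Senses from Random Quotients: A Spectral Capacity Theorem for Contrast Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept need not be represented by one steering vector. We ask how much of a *distribution* of steering vectors can be recovered when each contrast pair is shifted arbitrarily inside a nuisance span. We assume that the spans are observed and independent of the target, and that the noise is isotropic Gaussian. The information operator, which is the mean quotient projector, guarantees identifiability of targets with 2ᵏ senses exactly when its k+1 smallest eigenvalues sum to more than k. Otherwise, some coactivation law with that operator confuses two such targets. The proof rests on a dimension-free reverse data-processing inequality. Up to smoothing and an additive error, this inequality also covers continuous targets. At a fixed margin from the threshold, and for large K, Õ(Kd/ε²) pairs recover K bounded, sufficiently separated senses in dimension d to accuracy ε. For any fixed K below the threshold, bounded senses with no separation are recovered from m pairs at the clean-data minimax rate in m, up to a logarithm. If nuisance depends on the sense, we bound the remaining ambiguity up to a constant factor.

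## 1 Introduction

Nguyen et al. (2026) model a contrast pair as a target vector seen through a random quotient that removes the active nuisance. They show that the target is identifiable when the information operator $\mathcal I_c$ is nonsingular. Their model gives every pair the same target.

Real concepts appear less uniform. Steerability varies widely across inputs (Tan et al., 2024), and refusal is mediated by several directions (Wollschläger et al., 2025). When a concept has several senses, quotient least squares converges to their average, which may be far from all of them. Recovering the senses is a harder problem. Two of them can merge in one quotient, two others in the next, and no pair need be clean.

We show that the spectrum of $\mathcal I_c$ has an exact capacity for this problem. Let $\lambda_1\le\dots\le\lambda_d$ be its eigenvalues. For observed supports independent of the sense, and $k<d$, every coactivation law with this operator identifies $2^k$ senses if and only if

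$$\lambda_1+\dots+\lambda_{k+1}>k .$$

The criterion of Nguyen et al. is the case $k=0$. If $\mathcal I_c\succeq 0.99I$, any number of senses below $2^{99}$ is identifiable, even when every pair is confounded. The nuisance spans may overlap, have any dimension, and have noncommuting projectors.

Our main technical result is a quantitative form of this criterion. Below capacity, a random quotient keeps a constant fraction of the total variation between two noisy targets, up to a change of resolution and an explicit additive term. We deduce sample bounds close to those for clean data. The two new steps are a fixed-point argument that extracts the whole spectrum from the Brascamp–Lieb inequality, and a heat-flow argument that handles cancellation between nearby senses.

## 2 Related Work

Work on representation geometry motivates the model. Besides the studies above, Appapogu et al. (2026) benchmark the recovery of concepts with many instances. We take the quotient model, the information operator and the device of absorbing alternatives into the nuisance from Nguyen et al. (2026).

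Recovering a measure from its projections is a classical problem. Heppes (1956) showed that $K+1$ projections whose kernels meet pairwise trivially determine a $K$-point law among all laws. Fraiman et al. (2023) made this quantitative in total variation. These results are noiseless, and their capacity is linear in the number of projections. We compare targets of equally bounded complexity, assume only a spectral condition, and obtain exponential capacity in the presence of noise.

Population recovery treats coordinate projectors (Dvir et al., 2012; Moitra and Saks, 2013; Wigderson and Yehudayoff, 2016). It is known there that some member of any $N$-point set is singled out by $\log_2N$ coordinates. This yields our identifiability criterion for commuting projectors, and the parity example in our converse is standard in that setting. Polysemantic nuisance spans have no common coordinate system.

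For general projectors, the closest tool is the entropic Brascamp–Lieb inequality (Barthe, 1998; Carlen and Cordero-Erausquin, 2009). Its discrete form (Christ et al., 2013) was recently applied to list recovery by Brakensiek et al. (2025). A direct application to our problem gives identifiability when $(1-\lambda_1)\log_2(2K)<1$. That bound uses one eigenvalue, certifies only $K=1$ once $\lambda_1\le1/2$, and gives no rate under noise. Our Lemma 7 is also related to the bound of Eldan et al. (2020) on the log-Sobolev deficit of a Gaussian mixture.

## 3 Problem Setup

A support $S$ is a subset of a finite nuisance dictionary in $\mathbb R^d$. Its span is $U_S$, and $P_S$ is the orthogonal projector onto $U_S^\perp$. For $i=1,\dots,m$ we observe $S_i$ and

$$Y_i=\beta_i+u_i+\xi_i,\qquad u_i\in U_{S_i}. \tag{1}$$

The variables $\beta_i\sim\mu$, $S_i\sim\Pi_c$ and $\xi_i\sim N(0,\sigma^2I)$ are all independent, and $\sigma>0$ is known. The amplitude $u_i$ is unrestricted within its span and may depend on everything else.

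The **target** is the law $\mu$. A **$K$-sense target** is supported on at most $K$ points. A class of targets is identifiable if two distinct members never produce the same law of $(S_i,Y_i)$, whatever the amplitudes.

Let $\mathcal I_c=\mathbb E P_S$ have eigenvalues $\lambda_1\le\dots\le\lambda_d$, and put $\rho=1-\lambda_1$. Define the **nuisance load**

$$\Lambda(\ell)=\max\{\operatorname{tr}(M(I-\mathcal I_c)):\ 0\preceq M\preceq I,\ \operatorname{tr}M\le \ell\}. \tag{2}$$

By Ky Fan's principle, $\Lambda(n)=\sum_{j\le n}(1-\lambda_j)$ for integers $n\le d$. The function is linear between integers, constant beyond $d$, and concave.

Write $\varphi_\sigma$ for the density of $N(0,\sigma^2I)$. For a finite signed measure $f$, let $\|f\|_\sigma=\|f*\varphi_\sigma\|_{L^1}$, and let $Cf$ denote its image under a matrix $C$. Set

$$d_\sigma(\mu,\mu')=\tfrac12\|\mu-\mu'\|_\sigma,\qquad d_c(\mu,\mu')=\tfrac12\,\mathbb E\|P_S(\mu-\mu')\|_\sigma .$$

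The first is the total variation between clean observations. The second is the total variation between quotient observations $(S,P_SY)$, so $d_c\le d_\sigma$. We also use the Wasserstein distance $W_1$ and its truncated version $\overline W$, whose transport cost is $\min\{1,\|x-x'\|/\sigma\}$.

The **effective size** of a compact set $A$ is the integral of Shtarkov (1987),

$$N_\sigma(A)=\int\sup_{x\in A}\varphi_\sigma(y-x)\,dy .$$

It is at most $|A|$ and is subadditive under unions. An $r$-dimensional cube of side $R$ has effective size $(1+R/(\sigma\sqrt{2\pi}))^r$ in every ambient dimension. Unmarked logarithms and entropies are natural.

## 4 Estimator

We apply the minimum-distance method of Yatracos (1985) inside each quotient. Let $\mathcal C$ be a finite set of candidate targets. For a target $\alpha$, let $p^S_\alpha$ be the law of $P_S(\beta+\xi)$ when $\beta\sim\alpha$. Let $E^S_{\alpha\alpha'}$ be the set where the density of $p^S_\alpha$ exceeds that of $p^S_{\alpha'}$. **Quotient minimum distance (QMD)** returns

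$$\hat\mu\in\arg\min_{\mu'\in\mathcal C}\ \max_{\alpha,\alpha'\in\mathcal C}\left|\frac1m\sum_{i=1}^m\Big(\mathbf 1\{P_{S_i}Y_i\in E^{S_i}_{\alpha\alpha'}\}-p^{S_i}_{\mu'}(E^{S_i}_{\alpha\alpha'})\Big)\right| . \tag{3}$$

The estimator does not use $\Pi_c$, and no support needs to occur twice.

## 5 Theory

### 5.1 Identifiability

**Theorem 1 (Spectral Capacity).**

*(i) If $\Lambda(\log_2(2K))<1$, the class of $K$-sense targets is identifiable.*

*(ii) Let $0\preceq\mathcal I\preceq I$ have eigenvalues satisfying $\sum_{j\le n}(1-\lambda_j)\ge1$ for some $n\le d$. Then there are a dictionary and a coactivation law with $\mathcal I_c=\mathcal I$ under which two $2^{n-1}$-sense targets are indistinguishable. All $2^n$ senses can be placed arbitrarily far apart.*

*In particular, for $0\le k<d$, the $2^k$-sense targets are identifiable under every law with operator $\mathcal I$ if and only if $\lambda_1+\dots+\lambda_{k+1}>k$.*

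The criterion is exact at every power of two. It therefore determines the guaranteed number of senses within a factor of two for every operator.

*Proof Sketch.* Part (i) follows from Theorem 2 below by letting the noise level tend to zero. For (ii), arrange that one of the $n$ least visible eigendirections is always active. The even and odd vertices of a cube in those directions then have equal quotients. The full proof is in Section A.5.

### 5.2 Reverse Data Processing

**Theorem 2 (Quotient Reverse Data Processing).** *Let $f$ be a compactly supported finite signed measure. Suppose that $|f*\varphi_\sigma|\le\nu*\varphi_\sigma$ for a probability measure $\nu$ on a compact set $A$. Let $\ell>0$ and $\kappa\in(0,1]$ satisfy*

$$N_\sigma(A)\le2^\ell,\qquad \Lambda(\ell)\le1-\kappa .$$

*For any $T>0$, put $\tau=\sigma e^T\sqrt{5(1+\rho\ell)/\kappa}$. Then*

$$\|f\|_\tau\ \le\ \frac2\kappa\,\mathbb E\|P_Sf\|_\sigma+\frac8\kappa\exp\!\Big(-\frac{\sqrt{\kappa\ell T}}{6}\Big). \tag{4}$$

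For two targets on $A$, take $f=(\mu-\mu')/2$ and $\nu=(\mu+\mu')/2$. Then (4) bounds $d_\tau$ in terms of $d_c$. Neither the dimension nor the dictionary size appears.

For example, suppose $\mathcal I_c=(1-\rho)I$ with $\rho>0$, and take $\ell=1/(2\rho)$ and $T=1$. For targets on any set of effective size at most $2^{1/(2\rho)}$, we get $d_{11\sigma}\le4d_c+16e^{-1/(12\sqrt\rho)}$.

*Proof Sketch.* Sample a point with density roughly proportional to $|f*\varphi|$, and try to predict the sign of $f*\varphi$ there from a quotient of the point. The Brascamp–Lieb and log-Sobolev inequalities bound the entropy of this sign by $\log N_\sigma(A)$ plus a gradient term. Dissipation along the heat flow gives a noise level at which the gradient term is small. By duality, the relative loss in each quotient is then at most $\operatorname{tr}(M(I-P_S))$, for a single matrix $M$ of trace about $\ell$. Finally, a fixed point selects a Euclidean metric that caps the eigenvalues of this matrix near one. The full proof is in Sections A.1–A.4.

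### 5.3 Sample Complexity

**Theorem 3 (Recovery Below Capacity).** *Let $K\ge1$, put $\ell=\log_2(2K)$, and assume $\Lambda(\ell)\le1-\kappa$ with $\kappa>0$. Let $\mathcal F$ be a class of targets containing $\mu$. Run QMD on a $d_\sigma$-net $\mathcal C\subseteq\mathcal F$ of radius $\varepsilon\le1$, with*

$$m\ge8\varepsilon^{-2}\log(2|\mathcal C|^3/\delta).$$

*The following hold with probability at least $1-\delta$.*

*(a) (General targets.) If every member of $\mathcal F$ is supported on a compact set of effective size at most $K$, then for $T$ and $\tau$ as in Theorem 2,*

$$d_\tau(\hat\mu,\mu)\le\frac8\kappa\big(\varepsilon+e^{-\sqrt{\kappa\ell T}/6}\big).$$

*(b) (Separated senses.) Suppose $K\ge K_0(\kappa)$. If every member has at most $K$ senses, pairwise at least $C_\kappa\sigma\sqrt{\ell(1+\rho\ell)}$ apart, then*

$$\overline W(\hat\mu,\mu)\le C_\kappa\sqrt{1+\rho\ell}\;\varepsilon .$$

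*(c) (No separation.) If every member has at most $K$ senses, all of norm at most $R$ with $R\ge\sigma$, then*

$$W_1(\hat\mu,\mu)\le C_{K,\kappa}\,R\,\varepsilon^{1/(2K-1)} .$$

*Constants depend only on their displayed arguments. Any class as in (c) has a net with $\log|\mathcal C|\le CKd\log(2R/(\sigma\varepsilon))$.*

Since $u_i=0$ is allowed, lower bounds for clean data also apply to (1). For bounded senses, part (b) uses $\tilde O(Kd/\varepsilon^2)$ pairs. Up to logarithms, this is the cost of estimating $K$ Gaussian means from clean, labeled data. When $\rho\ell\le1$, the separation is $O_\kappa(\sigma\sqrt{\log K})$. That order is needed in general for polynomial-sample recovery even without nuisance (Regev and Vijayaraghavan, 2017).

Part (c) gives the rate $m^{-1/(4K-2)}$ up to a logarithm. This is the clean minimax rate in $m$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). So for $K=2^k$, the worst case over laws with a given operator has just two regimes: the clean exponent, or no identifiability.

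*Proof Sketch.* QMD achieves $d_c(\hat\mu,\mu)\le4\varepsilon$, and (a) follows from Theorem 2. For (b), we normalize the difference of two targets so that the additive term in (4) can be absorbed. For (c), we repeatedly merge the two closest atoms and apply (4) at their scale. The full proof is in Section A.6.

### 5.4 Explicit Capacities

**Corollary 4 (Three Nuisance Spectra).** *The $K$-sense targets are identifiable in each of the following cases, where $0<c<1$.*

| Spectrum | Condition on $K$ |
|---|---|
| Diffuse: $\lambda_1\ge1-c$ | $\log_2(2K)<1/c$ |
| One frequent confounder: $\lambda_2\ge1-c$ | $\log_2K<\lambda_1/c$ |
| Zipf: $\lambda_j\ge1-c/j$ for all $j$ | $\log_2(2K)<e^{1/c-1}$ |

*Proof.* For $\ell\ge1$, the load $\Lambda(\ell)$ is at most $c\ell$, $1-\lambda_1+c(\ell-1)$ and $c(1+\log\ell)$, respectively. Apply Theorem 1(i). ∎

For instance, suppose a style direction is hidden in 90% of pairs, so that $\lambda_1=0.1$, while $\lambda_2\ge0.999$. The smallest eigenvalue alone certifies one sense. The full spectrum certifies every $K<2^{100}$.

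### 5.5 Sense-Dependent Nuisance

Different senses may trigger different nuisance features. Exact identifiability can then fail, but the ambiguity grows only logarithmically in $K$.

**Proposition 5 (Dependent Supports).** *Allow any joint law of $(\beta,S)$, independent of $\xi$, such that $\mathbb E[P_S\mid\beta]\succeq(1-\bar\rho)I$ almost surely. If two such models with $K$-sense targets $\mu,\mu'$ produce the same law of $(S,Y)$, then*

$$\operatorname{TV}(\mu,\mu')\le\bar\rho\log_2(2K).$$

*For $K=2^n$ with $1\le n\le\min\{d,1/\bar\rho\}$, the value $\tfrac12\bar\rho\log_2K$ is attained.*

*Proof Sketch.* Attach to each sense its integrated estimation-error matrix in a Gaussian channel. The traces of these matrices average at most $\log(2K)$. For any two senses, their matrices have constant total mass along the line joining them. The full proof is in Section A.7.

## 6 Limitations

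Supports are observed, and the noise is isotropic Gaussian with known variance. Except in Proposition 5, supports are independent of the sense. QMD searches an exponentially large net, so we claim no efficient algorithm. We report no experiments.

The converse in Theorem 1 concerns what the operator can guarantee. A particular law may do better. For example, a law that sometimes produces a clean pair identifies every target.

Some additive term in (4) is necessary, because a tiny parity cube has effective size below two and can still be invisible. We do not know whether the exponent in that term is optimal. In Theorem 3(c), we claim optimality only for the exponent of $m$.

## 7 Conclusion

For observed supports independent of the target, the smallest eigenvalue of the information operator decides whether one steering vector is identifiable. The $k+1$ smallest decide whether the operator guarantees $2^k$ of them. Within that capacity, and under the conditions of Theorem 3, the senses of a concept can be learned at nearly clean-data rates without any clean contrast pair.

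## A Full Proofs

### A.1 Preliminaries

Write $\Pi_U$ for the orthogonal projector onto $U$, and $Y_U=\Pi_UY$. Shannon entropy is $H$ and differential entropy is $h$. We use four published results.

**(F1) Geometric Brascamp–Lieb** (Barthe, 1998; Carlen and Cordero-Erausquin, 2009). If $c_j\ge0$ and $\sum_jc_j\Pi_{V_j}=cI$, then $\sum_jc_jh(Y_{V_j})\ge c\,h(Y)$ whenever these entropies are finite.

**(F2) Log-Sobolev** (Gross, 1975). If $\gamma$ is Gaussian with identity covariance, and $\psi$ is locally Lipschitz with $\int\psi^2d\gamma=1$, then $\mathrm{KL}(\psi^2\gamma\,\|\,\gamma)\le2\int\|\nabla\psi\|^2d\gamma$.

**(F3) Moment comparison** (Wu and Yang, 2020). If two $K$-point laws on $[-1,1]$ have their first $2K-1$ moments within $\delta$, their $W_1$ distance is at most $CK\delta^{1/(2K-1)}$.

**(F4) I-MMSE** (Guo et al., 2005). For finitely supported $X$ and an independent standard Gaussian $\zeta$,
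$$H(X)=\tfrac12\int_0^\infty\mathbb E\big\|X-\mathbb E[X\mid\sqrt tX+\zeta]\big\|^2dt .$$

We also need some elementary facts about Gaussian smoothing.

**Lemma 6.** *(i) If $\|C\|_{\rm op}\le\sigma'/\sigma$, then $\|Cf\|_{\sigma'}\le\|f\|_\sigma$ and $N_{\sigma'}(CA)\le N_\sigma(A)$. Moreover, $|f*\varphi_\sigma|\le\nu*\varphi_\sigma$ implies $|(Cf)*\varphi_{\sigma'}|\le(C\nu)*\varphi_{\sigma'}$.*

*(ii) Suppose $|f_k*\varphi_\tau|\le\nu_k*\varphi_\tau$, where the positive measures $\nu_k$ are supported on at most $2K$ points in total. If atoms of different $\nu_k$ are at least $D$ apart, then*

$$\Big\|\sum_kf_k\Big\|_\tau\ge\sum_k\|f_k\|_\tau-4Ke^{-D^2/(8\tau^2)}\sum_k\nu_k(\mathbb R^d).$$

*Proof.* (i) The Markov kernel $y\mapsto Cy+N(0,\sigma'^2I-\sigma^2CC^\top)$ sends $N(x,\sigma^2I)$ to $N(Cx,\sigma'^2I)$. Markov kernels contract total variation and preserve order and mass. For the claim about $N$, apply the kernel to the measure with density $\sup_{x\in A}\varphi_\sigma(\cdot-x)$.

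(ii) Let $V_k$ be the union of the Voronoi cells of the atoms of $\nu_k$. The triangle inequality on each $V_k$ shows that the left side is at least
$$\sum_k\|f_k\|_\tau-2\sum_k\int_{V_k^c}|f_k*\varphi_\tau| .$$
By a union bound, a Gaussian centered at an atom of $\nu_k$ leaves $V_k$ with probability at most $2Ke^{-D^2/(8\tau^2)}$. ∎

### A.2 The Entropy of a Sign

**Lemma 7.** *Let $\nu$ be a probability measure on a compact set $A$, and let $r=\nu*\varphi_{\sqrt t}$. Let $\psi$ be a bounded $C^1$ function with $\int\psi^2r=1$ and $\int\|\nabla\psi\|^2r<\infty$. Let $Y$ have density $\psi^2r$, and put $s=\operatorname{sign}\psi(Y)$. For any finitely many subspaces $U_j$ and weights $c_j\ge0$,*

$$\sum_jc_jH(s\mid Y_{U_j^\perp})\le\Big\|\sum_jc_j\Pi_{U_j}\Big\|_{\rm op}\Big(\log N_{\sqrt t}(A)+2t\int\|\nabla\psi\|^2r\Big).$$

*Proof.* Rescale so that $t=1$, and call the operator norm $c$. The matrix $cI-\sum_jc_j\Pi_{U_j}$ is a nonnegative combination of rank-one projectors. Adding these to the family can only increase the left side. So we may assume $\sum_jc_j\Pi_{U_j}=cI$.

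Give $(X,Y)$ the joint law $\psi(y)^2\varphi_1(y-x)\,\nu(dx)\,dy$, and put $\zeta=Y-X$. The vector $Y$ and its projections have bounded densities and finite second moments, so their entropies are finite.

Fix $U$ and let $V=U^\perp$. Since $s$ is a function of $Y$,

$$H(s\mid Y_V)=I(s;Y_U\mid Y_V)\le h(Y_U\mid Y_V)-h(Y_U\mid Y_V,X,s). \tag{5}$$

Let $\psi_+$ and $\psi_-$ be the positive and negative parts of $\psi$. Given $(Y_V,X,s)$, the law of $Y_U$ has density proportional to $\psi_s(\cdot+Y_V)^2$ with respect to $N(X_U,I_U)$. Apply (F2) to this conditional law and average. Since $\|\Pi_U\nabla\psi_+\|^2+\|\Pi_U\nabla\psi_-\|^2=\|\Pi_U\nabla\psi\|^2$ almost everywhere, we get

$$-h(Y_U\mid Y_V,X,s)+\frac{\dim U}2\log(2\pi)+\frac12\mathbb E\|\Pi_U\zeta\|^2\le2\int\|\Pi_U\nabla\psi\|^2r .$$

Together with (5), this gives

$$H(s\mid Y_V)\le h(Y)-h(Y_V)+\operatorname{tr}(\Pi_UD), \tag{6}$$

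where the matrix

$$D=2\int\nabla\psi\nabla\psi^\top r-\tfrac12\mathbb E\,\zeta\zeta^\top-\tfrac12\log(2\pi)I$$

does not depend on $U$.

Sum (6) with the weights $c_j$. Since $\sum_jc_j\Pi_{U_j^\perp}=(\sum_jc_j-c)I$, fact (F1) gives

$$\sum_jc_jH(s\mid Y_{U_j^\perp})\le c\,\big(h(Y)+\operatorname{tr}D\big)=c\Big(h(Y)+\mathbb E\log\varphi_1(Y-X)+2\int\|\nabla\psi\|^2r\Big).$$

Finally, Jensen's inequality gives

$$h(Y)+\mathbb E\log\varphi_1(Y-X)\le\mathbb E\log\frac{\sup_{x\in A}\varphi_1(Y-x)}{(\psi^2r)(Y)}\le\log N_1(A).\qquad∎$$

### A.3 Choosing the Noise Level

**Lemma 8.** *Let $f,\nu,A$ be as in Theorem 2, with $N_\sigma(A)\le2^\ell$. Let $T>0$ and $0<a\le v\le\|f\|_{\sigma e^T}$. Put*

$$L=\log(1+1/a),\qquad B=\ell+\frac{9L^2}{T},\qquad \omega(U)=\Big(1-\frac{\|\Pi_{U^\perp}f\|_\sigma+2a}{v}\Big)_+ .$$

*Then, for any finitely many subspaces $U_j$ and weights $c_j\ge0$,*
$$\sum_jc_j\,\omega(U_j)\le B\,\Big\|\sum_jc_j\Pi_{U_j}\Big\|_{\rm op}.$$

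*Proof.* For $t\in[\sigma^2,\sigma^2e^{2T}]$, define

$$F_t=f*\varphi_{\sqrt t},\qquad r_t=\nu*\varphi_{\sqrt t},\qquad z_t=F_t/r_t,\qquad v_t=\int|F_t| .$$

Lemma 6(i) gives $|z_t|\le1$ and $v\le v_t\le1$.

*Dissipation.* Let $\Phi(z)=(|z|+a)\log(1+|z|/a)-|z|$. This function is even, convex and $C^2$, with $\Phi''(z)=1/(|z|+a)$. On $[-1,1]$ it satisfies $\Phi(z)\le L|z|$. Put $J(t)=\int\Phi(z_t)r_t$. By Jensen's inequality,

$$a/3\le\Phi(a)\le\Phi(v_t)\le J(t)\le Lv_t\le L .$$

Both $F_t$ and $r_t$ solve the heat equation $\partial_t=\frac12\Delta$. Hence
$$(\partial_t-\tfrac12\Delta)\big(\Phi(z_t)r_t\big)=-\tfrac12\Phi''(z_t)\|\nabla z_t\|^2r_t .$$
Integrating over $\mathbb R^d$ gives

$$J'(t)=-\tfrac12\mathcal E(t),\qquad\mathcal E(t)=\int\frac{\|\nabla z_t\|^2}{|z_t|+a}\,r_t .$$

Differentiation and integration by parts are justified by compact support: derivatives of $z_t$ grow at most exponentially, while $r_t$ and its derivatives have Gaussian tails.

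Apply the mean value theorem to $\log J$ as a function of $\log t$, on an interval of length $2T$. It yields a time $t$ with

$$t\,\mathcal E(t)\le\frac{J(t)\log(3L/a)}{T}\le\frac{3L^2v_t}{T}. \tag{7}$$

Here we used $\log(3L)\le2L$ and $\log(1/a)\le L$. Fix this $t$.

*Predicting the sign.* Let $\chi(z)=z/\sqrt{|z|+a}$. Then $\chi$ is $C^1$, and

$$0\le|z|-\chi(z)^2\le a,\qquad\chi'(z)^2\le\frac1{|z|+a}.$$

Put $Z=\int\chi(z_t)^2r_t$, so that $Z>0$ and $v_t-a\le Z\le v_t$. Apply Lemma 7 with $\psi=\chi(z_t)/\sqrt Z$, and write $H_U=H(s\mid Y_{U^\perp})/\log2$. By (7) and $6/\log2<9$,

$$Z\sum_jc_jH_{U_j}\le\Big\|\sum_jc_j\Pi_{U_j}\Big\|_{\rm op}\Big(Z\ell+\frac{2t\,\mathcal E(t)}{\log2}\Big)\le v_tB\,\Big\|\sum_jc_j\Pi_{U_j}\Big\|_{\rm op}. \tag{8}$$

The signed density $\tilde F=\operatorname{sign}(z_t)\chi(z_t)^2r_t$ is within $a$ of $F_t$ in $L^1$. Its marginal on $U^\perp$ has norm $Z\,\mathbb E|2p-1|$, where $p=\Pr(s=1\mid Y_{U^\perp})$. Binary entropy in bits is at least $2\min\{p,1-p\}$, so this norm is at least $Z(1-H_U)$. Therefore

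$$\|\Pi_{U^\perp}f\|_\sigma\ge\|\Pi_{U^\perp}f\|_{\sqrt t}\ge Z(1-H_U)-a\ge v_t-2a-ZH_U .$$

Since $v\le v_t$, it follows that $\omega(U)\le ZH_U/v_t$. Now use (8). ∎

### A.4 Spectral Capping and Reverse Data Processing

The next lemma turns an operator-norm bound that holds in many metrics into a bound by $\Lambda$.

**Lemma 9.** *Let $0<\eta\le1$, $B>0$ and $\mathcal G=\{G:\eta I\preceq G\preceq I\}$. Suppose numbers $\omega_S\in[0,1]$ satisfy*

$$\sum_Sc_S\,\omega_S\le B\,\Big\|\sum_Sc_S\Pi_{G^{1/2}U_S}\Big\|_{\rm op}\quad\text{for all }G\in\mathcal G\text{ and all }c_S\ge0 .$$

*Then $\mathbb E\,\omega_S\le\Lambda(B)+\eta\rho B$.*

*Proof.* Let $\mathcal B=\{M\succeq0:\operatorname{tr}M\le B\}$. Define two correspondences:

$$\mathsf M(G)=\{M\in\mathcal B:\ \operatorname{tr}(M\Pi_{G^{1/2}U_S})\ge\omega_S\text{ for all }S\},$$

$$\mathsf G(M)=\arg\max_{G\in\mathcal G}\operatorname{tr}\big((I-M)G\big).$$

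With $c$ ranging over the probability simplex, the minimax theorem and the hypothesis give

$$\max_{M\in\mathcal B}\min_c\sum_Sc_S\big(\operatorname{tr}(M\Pi_{G^{1/2}U_S})-\omega_S\big)=\min_c\Big(B\Big\|\sum_Sc_S\Pi_{G^{1/2}U_S}\Big\|_{\rm op}-\sum_Sc_S\omega_S\Big)\ge0 .$$

So $\mathsf M(G)$ is nonempty. Both correspondences have convex values. They have closed graphs, since $G\mapsto\Pi_{G^{1/2}U_S}$ is continuous on $\mathcal G$. Kakutani's theorem gives a pair with $M\in\mathsf M(G)$ and $G\in\mathsf G(M)$. Put $g=G^{1/2}$.

*Structure of the fixed point.* Let $e_k$ be an orthonormal eigenbasis of $M$, with eigenvalues $\alpha_k$. The matrix $G$ maximizes $\sum_k(1-\alpha_k)e_k^\top Ge_k$. Hence $e_k^\top Ge_k=1$ when $\alpha_k<1$, and $e_k^\top Ge_k=\eta$ when $\alpha_k>1$. Because $\eta I\preceq G\preceq I$, these equalities force $Ge_k=e_k$ and $Ge_k=\eta e_k$, respectively. It follows that

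$$\tilde M:=I-G+gMg=I+g(M-I)g=\min(M,I)+\eta(M-I)_+ , \tag{9}$$

where the minimum and the positive part act on eigenvalues.

*Returning to the original metric.* We claim that $\omega_S\le\operatorname{tr}(\tilde M\Pi_{U_S})$ for every $S$. Let the columns of $E$ be an orthonormal basis of $U_S$, and put

$$\theta=\operatorname{tr}\big(E^\top(I-G)E\big),\qquad x=\operatorname{tr}\big(E^\top gMgE\big).$$

Then $\operatorname{tr}(\tilde M\Pi_{U_S})=\theta+x$. If $\theta+x\ge1$, the claim follows from $\omega_S\le1$. Otherwise $E^\top GE\succeq(1-\theta)I\succ0$, and

$$\Pi_{gU_S}=gE(E^\top GE)^{-1}E^\top g\preceq\frac{gEE^\top g}{1-\theta}.$$

Since $M\in\mathsf M(G)$, we obtain $\omega_S\le x/(1-\theta)$. This is at most $\theta+x$, because $(\theta+x)(1-\theta)-x=\theta(1-\theta-x)\ge0$.

Take expectations in the claim and use (9). The matrix $\min(M,I)$ is feasible in (2) with $\ell=B$, so it contributes at most $\Lambda(B)$. The second term of (9) contributes at most $\eta\rho B$. ∎

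*Proof of Theorem 2.* Set

$$L=\frac{\sqrt{\kappa\ell T}}6,\qquad a=\frac1{e^L-1},\qquad\eta=\frac{\kappa}{5(1+\rho\ell)},\qquad v=\|f\|_\tau\le1 .$$

Then $\tau=\sigma e^T/\sqrt\eta$, and the quantity $B$ of Lemma 8 equals $(1+\kappa/4)\ell$. If $e^L<2$, the right side of (4) exceeds one. Otherwise $a\le2e^{-L}$, so (4) is immediate when $v<a$. We may therefore assume $a\le2e^{-L}$ and $v\ge a$. Define

$$\omega_S=\Big(1-\frac{\|P_Sf\|_\sigma+2a}{v}\Big)_+ .$$

Fix $G\in\mathcal G$ and put $g=G^{1/2}$. Lemma 6(i) has three consequences.

1. The triple $(gf,g\nu,gA)$ satisfies the domination hypothesis, and $N_\sigma(gA)\le2^\ell$.
2. Since $\|g^{-1}\|_{\rm op}\le\eta^{-1/2}$, we have $\|gf\|_{\sigma e^T}\ge\|f\|_\tau=v$.
3. If $P'$ projects onto $(gU_S)^\perp$, then $P'g=P'gP_S$. Hence $\|P'gf\|_\sigma\le\|P_Sf\|_\sigma$.

Thus Lemma 8, applied to $gf$ and the subspaces $gU_S$, verifies the hypothesis of Lemma 9. Concavity and $\Lambda(0)=0$ give
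$$\Lambda(B)\le(1+\kappa/4)(1-\kappa)\le1-3\kappa/4 .$$
Also $\eta\rho B\le\kappa/4$. So $\mathbb E\,\omega_S\le1-\kappa/2$, and therefore

$$\mathbb E\|P_Sf\|_\sigma+2a\ge\kappa v/2 .$$

With $a\le2e^{-L}$, this proves (4). ∎

### A.5 Spectral Capacity

*Proof of Theorem 1.* (i) Suppose two $K$-sense targets $\mu,\mu'$ give the same law of $(S,Y)$. They then give the same law of $(S,P_SY)$. Gaussian convolution is injective, so $f=(\mu-\mu')/2$ satisfies $P_Sf=0$ almost surely.

The hypotheses of Theorem 2 hold at every noise level, with $\nu=(\mu+\mu')/2$, $\ell=\log_2(2K)$ and $\kappa=1-\Lambda(\ell)$. Fix $\tau$ and let $T\to\infty$, decreasing the noise level accordingly. Inequality (4) gives $\|f\|_\tau=0$, so $\mu=\mu'$.

(ii) Take as dictionary an orthonormal eigenbasis $e_1,\dots,e_d$ of $\mathcal I$. Lay arcs of lengths $1-\lambda_1,\dots,1-\lambda_d$ end to end around a circle of circumference one. Let $S$ index the arcs that contain a uniform random point. Then $\Pr(j\in S)=1-\lambda_j$, so $\mathcal I_c=\mathcal I$. The first $n$ arcs cover the circle, so $S$ almost surely contains some $j\le n$.

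For $\Delta>0$, consider the points $\Delta\sum_{j\le n}b_je_j$ with $b\in\{0,1\}^n$. Let $\mu_+$ and $\mu_-$ be uniform on the points of even and odd parity. Flipping a coordinate in $S$ exchanges the two parity classes and leaves the image under $P_S$ unchanged. Hence $P_S\mu_+=P_S\mu_-$. With $u_i=-(I-P_{S_i})\beta_i$, we have $Y_i=P_{S_i}\beta_i+\xi_i$, and the two data laws coincide.

The final assertion follows from $\Lambda(k+1)=k+1-\sum_{j\le k+1}\lambda_j$. ∎

### A.6 Recovery Below Capacity

*Proof of Theorem 3.* The summands in (3) are independent, identically distributed and bounded by one in absolute value. Apply Hoeffding's inequality and a union bound over $(\mu',\alpha,\alpha')$. With probability at least $1-\delta$, every average is within $\varepsilon/2$ of its expectation. Work on this event.

Choose $\mu_0\in\mathcal C$ with $d_c(\mu_0,\mu)\le\varepsilon$. The objective at $\mu_0$, and hence at $\hat\mu$, is at most $3\varepsilon/2$. With $E^S=E^S_{\hat\mu\mu_0}$,

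$$d_c(\hat\mu,\mu_0)=\mathbb E\big[p^S_{\hat\mu}(E^S)-p^S_\mu(E^S)\big]+\mathbb E\big[p^S_\mu(E^S)-p^S_{\mu_0}(E^S)\big]\le2\varepsilon+\varepsilon .$$

Therefore

$$d_c(\hat\mu,\mu)\le4\varepsilon. \tag{10}$$

For the net size, round the senses to a net of the ball with mesh $\sigma\varepsilon/4$, and the weights to an $\ell_1$-net of the simplex with mesh $\varepsilon/4$. This gives an $\varepsilon/2$-cover in $d_\sigma$ of size at most $(CR/(\sigma\varepsilon))^{Kd}(C/\varepsilon)^K$. Choose one member of $\mathcal F$ from each covering ball that meets $\mathcal F$.

**Part (a).** The union of two supports has effective size at most $2K$. Combine (4) and (10).

**Part (b).** Take $T=1$, and let $\tau$ be as in Theorem 2. Let $\mu\ne\mu'$ belong to $\mathcal F$, and let $\Delta$ be the assumed separation. Since $\tau/\sigma=O_\kappa(\sqrt\ell)$, a sufficiently large $C_\kappa$ ensures

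$$\Delta\ge48\sigma,\qquad\Delta^2\ge128\,\tau^2\log(600K\tau/\sigma). \tag{11}$$

Pair a sense of $\mu$ with a sense of $\mu'$ when they are within $\Delta/3$. Each sense has at most one partner. Give each unpaired sense a partner of weight zero at the same location. Then $\mu-\mu'=\sum_kf_k$, where $f_k=w_k\delta_{x_k}-w_k'\delta_{x_k'}$, and different blocks are at least $\Delta/3$ apart. Put

$$b_k=|w_k-w_k'|+\min\{w_k,w_k'\}\min\{1,\|x_k-x_k'\|/\sigma\},\qquad b=\sum_kb_k .$$

Coupling the common mass within each block shows that $\overline W(\mu,\mu')\le b$.

*Domination.* If $x_k=x_k'$ or $\|x_k-x_k'\|\ge\sigma$, take $\nu_k=|f_k|$, which has mass at most $2b_k$. Otherwise write $x_k'=x_k+q\sigma u$, with $0<q<1$ and $\|u\|=1$. Put $z=\langle y-x_k,u\rangle/\sigma$. Then

$$\frac{\varphi_\sigma(y-x_k')}{\varphi_\sigma(y-x_k)}=e^{qz-q^2/2}\le e^{2|z|},\qquad|e^{qz-q^2/2}-1|\le q\,e^{2|z|} .$$

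Hence
$$|f_k*\varphi_\sigma|(y)\le b_ke^{2|z|}\varphi_\sigma(y-x_k)\le(\nu_k*\varphi_\sigma)(y),\qquad\nu_k=e^2b_k(\delta_{x_k+2\sigma u}+\delta_{x_k-2\sigma u}).$$

In every case $\nu_k$ has mass at most $15b_k$, and the $\nu_k$ have at most $2K$ atoms in total. So Theorem 2 applies to $f=(\mu-\mu')/(15b)$.

*Lower bound at scale $\tau$.* We have $\|f_k\|_\tau\ge|w_k-w_k'|$. We also have

$$\|f_k\|_\tau\ge\tfrac12\min\{w_k,w_k'\}\min\{1,\|x_k-x_k'\|/\tau\}-|w_k-w_k'| .$$

Together these give $\|f_k\|_\tau\ge\sigma b_k/(5\tau)$. Atoms of different $\nu_k$ are at least $\Delta/3-4\sigma\ge\Delta/4$ apart. By Lemma 6 and (11),

$$\|\mu-\mu'\|_\tau\ge\frac{\sigma b}{5\tau}-60Kb\,e^{-\Delta^2/(128\tau^2)}\ge\frac{\sigma b}{10\tau}.$$

Thus $\|f\|_\tau\ge\sigma/(150\tau)$. For $K\ge K_0(\kappa)$, the additive term in (4) is at most half of this bound, because it decays faster than any power of $\ell$. Inequality (4) then gives

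$$\overline W(\mu,\mu')\le b\le\frac{80\,\tau}{\kappa\sigma}\,d_c(\mu,\mu').$$

Combine this with (10).

**Part (c).** For a signed measure $f$ of total mass zero, let $W(f)=\sup\int\psi\,df$ over 1-Lipschitz functions $\psi$. We first show that, if $f$ is supported on at most $2K$ points, then

$$W(f)\le C_{K,\kappa}\,\mathbb E\,W(P_Sf). \tag{12}$$

Normalize a nonzero $f$ so that $|f|$ is a probability measure. Let $\Delta$ be the smallest distance between its atoms. For $\tau=\Delta/\sqrt{8\log(8K)}$, Lemma 6(ii) gives $\|f\|_\tau\ge1/2$.

Choose $T=T(K,\kappa)$ so that the additive term in (4) is at most $1/4$. Apply Theorem 2 with $\nu=|f|$, at the noise level $\sigma'$ that corresponds to this $\tau$. Then $\sigma'\ge c_{K,\kappa}\Delta$, and $\mathbb E\|P_Sf\|_{\sigma'}\ge\kappa/8$. Convolving a function bounded by one with $\varphi_{\sigma'}$ makes it $1/\sigma'$-Lipschitz, so $\|P_Sf\|_{\sigma'}\le W(P_Sf)/\sigma'$. Hence

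$$\Delta\le C_1\,\mathbb E\,W(P_Sf),\qquad C_1=C_1(K,\kappa).$$

Move one atom of a closest pair onto the other. The resulting measure $f'$ has fewer atoms and satisfies $W(f-f')\le\Delta$. Projections contract $W$, so

$$\mathbb E\,W(P_Sf')\le(1+C_1)\,\mathbb E\,W(P_Sf).$$

Induction on the number $n$ of atoms proves (12) with constant $(1+C_1)^n-1$.

Next, let $\alpha,\alpha'$ be $K$-point laws in the ball of radius $R$. Their atoms span at most $2K$ dimensions. Taking a random direction in this span and applying a union bound, we find a unit vector $\theta$ with
$$|\langle\theta,x-x'\rangle|\ge c_K\|x-x'\|\quad\text{for all atoms }x,x'.$$
On these atoms, the map $x\mapsto\sin(\langle\theta,x\rangle/R)$ therefore has a $C_KR$-Lipschitz inverse.

The $j$-th power of this map is a combination of the characters $e^{il\langle\theta,x\rangle/R}$ with $|l|\le j$, and the coefficients have total modulus one. The integral of each character against $\alpha-\alpha'$ has modulus at most $e^{\sigma^2l^2/(2R^2)}\|\alpha-\alpha'\|_\sigma$. So the first $2K-1$ moments of the two image laws differ by at most $e^{2K^2}\|\alpha-\alpha'\|_\sigma$. Fact (F3) gives

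$$W_1(\alpha,\alpha')\le C_KR\,\|\alpha-\alpha'\|_\sigma^{1/(2K-1)} .$$

Apply this to $P_S\hat\mu$ and $P_S\mu$. Inequality (12), Jensen's inequality and (10) finish the proof. ∎

### A.7 Dependent Supports

*Proof of Proposition 5.* After Gaussian deconvolution, the two models give the same law of $(S,P_S\beta)$. Glue them along this common marginal. This gives a triple $(S,X,X')$ in which $(X,S)$ and $(X',S)$ follow the two models and $X-X'\in U_S$.

Let $\nu=(\mu+\mu')/2$. Let $\hat x_t$ be the posterior mean under the prior $\nu$ in the channel $x\mapsto\sqrt t\,x+\zeta$, with $\zeta$ standard Gaussian. For each atom $x$ of $\nu$, define

$$M_x=\frac12\int_0^\infty\mathbb E\Big[\big(x-\hat x_t(\sqrt t\,x+\zeta)\big)\big(x-\hat x_t(\sqrt t\,x+\zeta)\big)^\top\Big]dt\ \succeq\ 0 .$$

By (F4), $\sum_x\nu(x)\operatorname{tr}M_x=H(\nu)\le\log(2K)$.

Take atoms $x\ne x'$, and let $u$ be the unit vector along $x-x'$. Under the uniform prior on $\{x,x'\}$, the estimator $\langle u,\hat x_t\rangle$ of the $u$-coordinate has at least the Bayes risk. That risk equals the full mean-square error of the two-point posterior mean. Applying (F4) to this prior gives

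$$u^\top(M_x+M_{x'})u\ge2\log2 .$$

Since $X-X'\in U_S$, it follows that

$$2\log2\cdot\mathbf 1\{X\ne X'\}\le\operatorname{tr}\big((I-P_S)(M_X+M_{X'})\big).$$

Take expectations, conditioning on $X$ in the first term and on $X'$ in the second. The right side has mean at most $2\bar\rho H(\nu)$. Hence
$$\operatorname{TV}(\mu,\mu')\le\Pr(X\ne X')\le\bar\rho\log_2(2K).$$

For the example, use the $n$-cube and the laws $\mu_\pm$ of Section A.5, and put $q=n\bar\rho/2$. With probability $1-q$, let $S=\emptyset$ and draw $\beta$ uniformly from the cube. With probability $q$, let $S=\{j\}$ for a uniform $j\le n$, and independently draw $\beta$ from $\mu_+$ in the first model or $\mu_-$ in the second.

In both models, $\Pr(S=\{j\}\mid\beta)\le2q/(n(1+q))\le\bar\rho$. With $u_i=-(I-P_{S_i})\beta_i$, the data laws agree. The two targets are at total variation distance $q=\frac12\bar\rho\log_2K$. ∎
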